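# Stable nonexpansive corrections of nearly nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies rules that replace each self-mapping of a bounded closed convex subset $C$ of a real Hilbert space by a nonexpansive one and leave nonexpansive mappings unchanged. We ask how stable such a correction can be with respect to the deviation, that is, the uniform distance. We construct a $1/2$-Hölder correction that retains all fixed points and, in finite dimension, a $2/3$-Hölder correction. When $C$ has interior points, we prove that the exponent $1/2$ is optimal in infinite dimension, and that from dimension three onward no correction is Lipschitz, or even $0.996$-Hölder. In these dimensions, therefore, no termwise correction preserves summability of deviations for all sequences of nearly nonexpansive mappings, even for those with a common fixed point and a linear error bound. Under explicit conditions on the parameters, our first correction leaves the asymptotic behavior of a triple hierarchical iterative scheme unchanged.

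**MSC:** 47H09; 47J25; 54C15

**Keywords:** sequence of nearly nonexpansive mappings; deviation; Hölder retraction; Kirszbraun extension; triple hierarchical variational inequality

## 1 Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$. Mappings $T_n:C\to C$ form a *sequence of nearly nonexpansive mappings* if there are nonnegative numbers $a_n\to0$ with

$$\|T_nx-T_ny\|\le\|x-y\|+a_n,\qquad x,y\in C. \tag{1.1}$$

This notion appears in Sahu *et al.* [1] and builds on the nearly nonexpansive mappings of Sahu [2]. Two mappings are compared on a bounded set $B$ through their *deviation* $\mathcal D_B(T,U)=\sup_{x\in B}\|Tx-Ux\|$. Convergence theorems for such sequences commonly assume that

$$\sum_{n=1}^\infty \mathcal D_B(T_n,T_{n+1})<\infty, \tag{1.2}$$

a condition used for nonexpansive mappings by Aoyama *et al.* [3].

Yao *et al.* [4] and Ceng *et al.* [5] solved hierarchical variational inequalities over the fixed point set of one nonexpansive mapping. In 2014, Sahu, Kang, Sagar and Kumar [6] extended these results to sequences satisfying (1.1), (1.2) and a Hölder error bound, using the scheme

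$$\begin{cases} y_n=T_nP_C[x_n-t_nAx_n],\\ x_{n+1}=P_C\big[\lambda_n\gamma\big(\alpha_ng(x_n)+(1-\alpha_n)Sx_n\big)+(I-\lambda_n\mu F)y_n\big].\end{cases} \tag{1.3}$$

The joint use of (1.1) and (1.2) suggests the following question.

*Can the error $a_n$ be removed by one rule, applied to each $T_n$ separately and leaving nonexpansive mappings unchanged, without destroying (1.2)? How stable can such a rule be?*

The rule sees only the current mapping. A rule that saw the whole sequence could simply return its limit.

Vestfrid [7] studied the approximation of a single almost nonexpansive mapping by a nonexpansive one. For real-valued functions, McShane's formula [8] gives an approximation that depends nonexpansively on the function. For Hilbert-valued mappings, Bauschke and Wang [9] and Azagra *et al.* [10] gave explicit Kirszbraun extensions, and Kopecká [11] and Ciosmak [12] studied how an extension depends on its data. In these extension problems the data are already Lipschitz and must be kept exactly, whereas our rule may move every value. Lipschitz retractions onto other convex sets are treated in [13, 14]. We know of no earlier result on the optimal modulus of a retraction onto the nonexpansive mappings.

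Let $C$ be bounded with nonempty interior, and let $\beta_*$ be the supremum of the Hölder exponents in $(0,1]$ that such a rule can have. We prove the following.

| $\dim H$ | best exponent |
|---|---|
| $1$ | $\beta_*=1$, attained |
| $2$ | $\beta_*\ge 2/3$ |
| finite and at least $3$ | $2/3\le\beta_*\le0.996$ |
| infinite | $\beta_*=1/2$, attained |

The answer to the first question is thus positive on the line and negative already in $\mathbb R^3$. The number $0.996$ is not optimized. We do not determine $\beta_*$ in finite dimension greater than one, and we do not decide whether a Lipschitz rule exists in the plane.

Our constructions start from the formula of [10]. The three-dimensional obstruction encodes a badly complemented subspace of $\ell_\infty$ in the small deformations of a cylinder. It draws on Lindenstrauss's linearization of retractions [13] and on Nash's use of normal displacements to prescribe a metric [15]. The infinite-dimensional obstruction combines Ball's Markov type inequality [16] with the covering graphs of Arzhantseva *et al.* [17].

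## 2 Preliminaries

From now on $C$ is bounded, closed and convex, with diameter $\Delta>0$, and $\mathcal D=\mathcal D_C$. We write $\mathcal M$ for the set of all mappings $C\to C$ and $\mathcal N$ for the nonexpansive ones. The fixed point set of $T$ is $\operatorname{Fix}(T)$, and $P_Q$ is the metric projection onto $Q$. The *defect* of $T\in\mathcal M$ is

$$a(T)=\sup_{x,y\in C}\big(\|Tx-Ty\|-\|x-y\|\big)\in[0,\Delta].$$

Note that $|a(T)-a(U)|\le2\mathcal D(T,U)$. When $0$ is an interior point of $C$, we put

$$\mathcal M_0=\{T\in\mathcal M:\|Tx\|\le\tfrac12\|x\|\text{ for all }x\in C\}.$$

Every $T\in\mathcal M_0$ has $\operatorname{Fix}(T)=\{0\}$ and satisfies the linear error bound $\|x-Tx\|\ge\frac12\|x\|$.

A mapping $\mathcal R:\mathcal M\to\mathcal N$ is called

1. a *correction* if $\mathcal RT=T$ for every $T\in\mathcal N$;
2. *$\beta$-Hölder* if, for some $L$, we have $\mathcal D(\mathcal RT,\mathcal RU)\le L\mathcal D(T,U)^\beta$ for all $T,U\in\mathcal M$;
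3. *$\beta$-Hölder near $T_*$ on $\mathcal M_0$* if such an inequality holds for all $T,U\in\mathcal M_0$ in some neighborhood of $T_*$.

The first lemma is a weighted form of the construction in [10].

**Lemma 2.1** *Let $U\in\mathcal M$, and let $c:C\to[0,\infty)$ be bounded with*

$$\|Uz-Uz'\|^2\le\|z-z'\|^2+c(z)+c(z'),\qquad z,z'\in C. \tag{2.1}$$

*Let $K\subset H\times H\times\mathbb R$ be the closed convex hull of the points $k_z=(z,Uz,\|z\|^2-\|Uz\|^2+c(z))$. For $x,y\in H$, put*

$$\Theta_{x,y}(p,q,s)=\|p-2x\|^2+\|q-y\|^2+s,\qquad V(x,y)=\min_K\Theta_{x,y}.$$

*The minimizer is unique. Its first two components $p(x,y),q(x,y)$ lie in $C$, and:*

(i) *$\Theta_{x,y}(p,q,s)\ge V(x,y)+\|p-p(x,y)\|^2+\|q-q(x,y)\|^2$ on $K$;*

(ii) *$q(x,y)$ is nonexpansive in each variable, and $\nabla_yV=2(y-q(x,y))$;*

(iii) *$\|q(x,0)-Uz\|^2\le\|x-z\|^2+c(z)$ for $x\in H$ and $z\in C$.*

*Proof* The set $K\subset C\times C\times\mathbb R$ is weakly compact, so a minimizer exists. Expanding the quadratic $\Theta_{x,y}$ about it gives (i) and uniqueness.

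Add (i) for two choices of $(x,y)$, and denote differences by $\delta$. We obtain

$$\|\delta p\|^2+\|\delta q\|^2\le2\langle\delta p,\delta x\rangle+\langle\delta q,\delta y\rangle .$$

Hence $\|\delta q\|^2\le\|\delta x\|^2+\langle\delta q,\delta y\rangle$, which proves the first part of (ii). The function $V(x,y)-\|y\|^2$ is concave in $y$ and has the continuous supergradient $-2q(x,y)$. This proves the second part.

For (iii), note that

$$\langle\nabla\Theta_{z,0}(k_z),k_{z'}-k_z\rangle=\|z'-z\|^2-\|Uz'-Uz\|^2+c(z')-c(z)\ge-2c(z).$$

The same lower bound holds with any $k\in K$ in place of $k_{z'}$. Let $k=(p,q,s)$ minimize $\Theta_{x,0}$, and set $e=\|p-z\|^2+\|q-Uz\|^2$. Then

$$\Theta_{z,0}(k)\ge\Theta_{z,0}(k_z)-2c(z)+e,\qquad \Theta_{x,0}(k_z)\ge\Theta_{x,0}(k)+e.$$

Their sum gives $e\le c(z)+2\langle p-z,x-z\rangle$, and (iii) follows. □

**Lemma 2.2** ([16]) *Let $\{Z_j\}$ be the stationary simple random walk on a finite regular graph, and let $f$ map the vertices into $H$. Then $\mathbb E\|f(Z_n)-f(Z_0)\|^2\le n\,\mathbb E\|f(Z_1)-f(Z_0)\|^2$.*

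**Lemma 2.3** (cf. [17]) *For each $R\in\mathbb N$ there is a finite connected $3$-regular graph of girth greater than $2R+1$ whose vertices are finite sets and whose path metric satisfies $|u\triangle v|\le d(u,v)$, with equality whenever $|u\triangle v|\le R$.*

*Proof* Take a finite $3$-regular graph $\Gamma_0$ of girth greater than $2R+1$ [18], and fix a base vertex. To each walk from the base vertex, associate the set $u$ of edges traversed an odd number of times. The odd-degree vertices of $u$ determine the end of the walk. Join $u$ to $u\triangle\{e\}$ for each of the three edges $e$ at that end.

The resulting graph covers $\Gamma_0$, so its girth is no smaller, and clearly $|u\triangle v|\le d(u,v)$. If $0<|u\triangle v|\le R$, then $u\triangle v$ is a forest whose odd-degree vertices are the ends of $u$ and $v$. It is therefore a path, and following it leads from $u$ to $v$. □

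**Lemma 2.4** ([19, 20]) *Let $F:C\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone, let $0<\mu<2\eta/k^2$, and put $\tau=1-\sqrt{1-\mu(2\eta-\mu k^2)}$. Then $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitzian for $\lambda\in(0,1)$. If $A:C\to H$ is $\alpha$-inverse strongly monotone and $0\le t\le2\alpha$, then $I-tA$ is nonexpansive.*

**Lemma 2.5** ([21]) *If $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+o(\gamma_n)$, where $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$, then $s_n\to0$.*

## 3 Main results

**Theorem 3.1** *There is a correction $\mathcal R$ such that, for all $T,U\in\mathcal M$ and $x,z\in C$,*

$$\mathcal D(\mathcal RT,\mathcal RU)\le5\sqrt{\Delta\,\mathcal D(T,U)}, \tag{3.1}$$

$$\|(\mathcal RT)x-Tz\|^2\le\|x-z\|^2+2\Delta\min\{a(T),\|z-Tz\|\}. \tag{3.2}$$

*In particular, $\operatorname{Fix}(T)\subset\operatorname{Fix}(\mathcal RT)$.*

*Proof* We may assume that $0\in C$. Put $c_T(z)=2\Delta\min\{a(T),\|z-Tz\|\}$. Since

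$$\|Tz-Tz'\|-\|z-z'\|\le\min\{a(T),\|z-Tz\|+\|z'-Tz'\|\}$$

and $\|Tz-Tz'\|+\|z-z'\|\le2\Delta$, the pair $(T,c_T)$ satisfies (2.1). Let $K_T,V_T,q_T$ be given by Lemma 2.1, and define $(\mathcal RT)x=q_T(x,0)$. Then $\mathcal RT\in\mathcal N$ and (3.2) holds. Taking $x=z$ shows that $\mathcal R$ is a correction and retains fixed points.

Let $t=\mathcal D(T,U)$. Corresponding generators of $K_T$ and $K_U$ have equal first components. Their second components differ by at most $t$, and their third components by at most $6\Delta t$. By convexity and weak compactness, every point of either set has a partner in the other with these properties.

Partners have values of $\Theta_{x,0}$ within $8\Delta t$ of each other. Thus $|V_T(x,0)-V_U(x,0)|\le8\Delta t$, and the partner of the minimizer on $K_T$ has value at most $V_U(x,0)+16\Delta t$. Lemma 2.1(i) gives $\|q_T(x,0)-q_U(x,0)\|\le t+4\sqrt{\Delta t}$. This implies (3.1), since $t\le\Delta$. □

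**Theorem 3.2** *If $\dim H=d<\infty$, there is a $2/3$-Hölder correction, with constant at most an absolute multiple of $d\Delta^{1/3}$. If $d=1$, there is a $1$-Lipschitz correction.*

*Proof* For $d=1$, take $(\mathcal RT)x=\inf_{z\in C}(Tz+|x-z|)$. In general, normalize so that $0\in C$ and $\Delta=1/4$.

**Step 1.** *For $0<b\le1$ there is a mapping $\mathcal R_b:\{T\in\mathcal M:a(T)\le b\}\to\mathcal N$ with*

$$\mathcal D(\mathcal R_bT,T)\le2b^{2/3},\qquad \mathcal D(\mathcal R_bT,\mathcal R_bT')\le4d\,b^{-1/3}\mathcal D(T,T'). \tag{3.3}$$

Put $\sigma=b^{2/3}$, $\kappa=1/(1+\sigma)$ and $U=\kappa T$. From $(r+b)^2\le(1+\sigma)r^2+(1+\sigma^{-1})b^2$ we get

$$\|Uz-Uz'\|^2\le\kappa\|z-z'\|^2+\sigma^2. \tag{3.4}$$

Apply Lemma 2.1 with $c\equiv\sigma^2/2$, and let $(\mathcal R_bT)x$ be the mean of $q(x,y)$ over the ball $\|y\|\le\sigma$. Then $\mathcal R_bT\in\mathcal N$, and its deviation from $T$ is at most $\sigma+\sigma/\sqrt2+\sigma/4\le2\sigma$.

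Fix $x\in C$ and $\|y\|\le\sigma$. For finitely supported random points $Z$ of $C$, write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$ and

$$\mathcal I(Z)=2\|\mathbb EZ-x\|^2+\operatorname{Var}Z-\operatorname{Var}UZ+\sigma^2 .$$

Up to a term independent of $T$, we have

$$V(x,y)=\inf_Z\big[\mathcal I(Z)-2\langle y,\mathbb EUZ\rangle\big].$$

By comparison with $Z\equiv x$, we may restrict the infimum to those $Z$ with $\mathcal I(Z)\le\sigma^2+2\sigma\|\mathbb EUZ-Ux\|$. Averaging (3.4) for the pair $(Z,x)$ gives $\|\mathbb EUZ-Ux\|^2\le\mathcal I(Z)$, so $\mathcal I(Z)\le6\sigma^2$. Averaging (3.4) for two independent copies of $Z$ gives $\mathcal I(Z)\ge\sigma\operatorname{Var}UZ$. Hence $\operatorname{Var}UZ\le6\sigma$.

Now let $t=\mathcal D(T,T')$, and use primes for the objects associated with $T'$. The Cauchy–Schwarz inequality gives $\operatorname{Var}U'Z\ge\operatorname{Var}UZ-2t\sqrt{6\sigma}$. Thus $V'\le V+7t\sqrt\sigma$, and by symmetry $|V-V'|\le7t\sqrt\sigma$ for $\|y\|\le\sigma$. Since $q-q'=\frac12\nabla_y(V'-V)$, the divergence theorem bounds the norm of the mean of $q-q'$ by $(d/2\sigma)\,7t\sqrt\sigma$. This proves (3.3).

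**Step 2.** *Interpolation between scales.*

For integers $j\le-2$, let $\chi_j$ be the function on $(0,1/4]$ that equals $1$ at $2^j$, vanishes at the other powers of $2$, and is affine between consecutive powers. Set $\mathcal RT=T$ when $a(T)=0$, and otherwise

$$\mathcal RT=\sum_j\chi_j(a(T))\,\mathcal R_{2^{j+2}}T .$$

This is a correction, and $\mathcal D(\mathcal RT,T)\le8a(T)^{2/3}$.

Put $a=a(T)$ and $t=\mathcal D(T,T')$. If $t\ge a/4$, both defects are at most $6t$, so $\mathcal D(\mathcal RT,\mathcal RT')=O(t^{2/3})$. If $t<a/4$, then $a/2<a(T')<3a/2$. At most four indices occur in the two sums. For each of them, $2^j$ is comparable to $a$ and both defects are at most $2^{j+2}$. Write

$$\begin{aligned}\mathcal RT-\mathcal RT'={}&\sum_j\big(\chi_j(a(T))-\chi_j(a(T'))\big)(\mathcal R_{2^{j+2}}T-T)\\&+\sum_j\chi_j(a(T'))(\mathcal R_{2^{j+2}}T-\mathcal R_{2^{j+2}}T').\end{aligned}$$

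By (3.3), its uniform norm is $O\big((t/a)a^{2/3}+da^{-1/3}t\big)=O(dt^{2/3})$. □

We now turn to the obstructions.

**Theorem 3.3** *Let $\dim H\ge3$, and let $0$ be an interior point of $C$. There is $T_*\in\mathcal M_0\cap\mathcal N$ such that no correction is $0.996$-Hölder near $T_*$ on $\mathcal M_0$.*

*Proof* After scaling, $C$ contains the ball of radius $10$ about $0$. Regard $\mathbb R^2\subset\mathbb R^3$ as subspaces of $H$, and put

$$Q=[4,5]^2,\qquad o=(4,4),\qquad \Phi(x)=(\cos x_1,\sin x_1,x_2).$$

The derivative $D\Phi(x)$ is a linear isometry of $\mathbb R^2$ into $H$. For $f:Q\to\mathbb R^3$, define $\hat f=f\circ P_Q-f(o)$ on $C$. If $\|f-\Phi\|_\infty\le1/4$, then $\hat f$ is bounded by $2$ and vanishes for $\|x\|\le4$, so $\hat f\in\mathcal M_0$. We take $T_*=\hat\Phi$.

Suppose that a correction $\mathcal R$ is $\beta$-Hölder near $T_*$ on $\mathcal M_0$, with $\beta=0.996$. Let $n$ be a large power of $4$, and put $r=\sqrt n$. All implied constants below are independent of $n$.

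**Step 1.** *An additive configuration.*

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Let $\tilde e_1,\dots,\tilde e_n$ be an orthonormal basis with all entries $\pm1/r$, given by a Sylvester–Hadamard matrix. Put

$$\Sigma_1=\{(j/r)e_i:1\le i\le n,\ j\in\mathbb Z,\ |j|\le r\}.$$

Let $\Sigma_2$ consist of the vectors outside $\Sigma_1$ obtained from some $\tilde e_j$ by setting a final, possibly empty, block of coordinates equal to zero.

The set $\Sigma=\Sigma_1\cup\Sigma_2$ lies in the unit ball, contains both bases, and has at most $2n^2$ elements. Each element is reached from $0$ within $\Sigma$ by at most $n$ steps of the form $\pm e_i/r$. Moreover,

$$|\langle s,\tilde e_j\rangle|\le1/r\quad(s\in\Sigma_1),\qquad |\langle s,e_j\rangle|\le1/r\quad(s\in\Sigma_2). \tag{3.5}$$

Choose a prime $N\in(8n^6,16n^6]$. For a nonzero $s\in\Sigma+\Sigma-\Sigma$, the integer vector $rs$ is nonzero modulo $N$. A random homomorphism $\pi:r^{-1}\mathbb Z^n\to\mathbb Z/N\mathbb Z$ therefore annihilates $s$ with probability $1/N$. There are fewer than $N$ such elements, so we can fix $\pi$ annihilating none of them. Then $\pi$ is injective on $\Sigma$, and

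$$\pi s+\pi s'=\pi s''\ \Longrightarrow\ s+s'=s''\qquad(s,s',s''\in\Sigma). \tag{3.6}$$

**Step 2.** *Vector fields on a triangular grid.*

Put $k=n^4$ and $h=1/(kN)$. The *nodes* are the points $o+hm$, $m\in\mathbb Z^2$. Set

$$l_1(y)=y_1,\quad l_2(y)=y_2,\quad l_3(y)=y_1+y_2,$$

$$\tau_1=(0,-1),\quad\tau_2=(1,0),\quad\tau_3=\tau_1+\tau_2 .$$

For $j\in\mathbb Z$, the grid line $\{o+hy:l_i(y)=j\}$ has *type* $i$ and direction $\tau_i$. It is *marked with label* $s\in\Sigma$ if $j\equiv\pi s\pmod N$.

Consider data $w\in[-n,n]^\Sigma$ with $w(0)=0$. At the node $o+hm$, impose the equation $\langle U,\tau_i\rangle=w(s)$ for each marked line through it, where $i$ is the type of the line and $s$ its label. If all three lines are marked, omit the equation of type $3$. Let $U_m(w)\in\mathbb R^2$ be the solution of least norm. It is linear in $w$, with $\|U_m(w)\|\le3\|w\|_\infty$ and $U_0(w)=0$.

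Call $w$ *linear* if $w(s)=w_v(s):=\langle s,v\rangle$ for some $v\in\mathbb R^n$ with $\|v\|\le n$. For linear data the omitted equations also hold, by (3.6).

Fix a smooth function $\chi\ge0$, independent of $n$, with compact support in the open hexagon $\{y:\max_i|l_i(y)|<1\}$ and with $\sum_m\chi(\cdot-m)=1$. Put

$$\chi_m(x)=\chi\big((x-o)/h-m\big),\qquad u_w=\sum_m\chi_mU_m(w).$$

Each point lies in at most three of the supports. A grid line meets only the supports belonging to its own nodes. In particular, $u_w(o+hm)=U_m(w)$.

For a grid edge $e=\{m,m'\}$, put $\omega_e=\chi_{m'}\nabla\chi_m-\chi_m\nabla\chi_{m'}$. Since $\sum\chi_m=1$, we have

$$\langle Du_w\zeta,\zeta\rangle=\sum_{e=\{m,m'\}}\langle U_m-U_{m'},\zeta\rangle\langle\omega_e,\zeta\rangle,\qquad\zeta\in\mathbb R^2,$$

with at most three nonzero terms at each point. If $e$ lies on a marked line, let $\Pi_e$ be the orthogonal projection onto the normal to $e$. Otherwise let $\Pi_e=I$. Define the smooth symmetric matrix field

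$$E=4I+9n^2\sum_e\|\omega_e\|^2\Pi_e .$$

For linear $w$, the vector $U_m-U_{m'}$ lies in the range of $\Pi_e$ and has norm at most $6n$. Each term of the sum for $\langle Du_w\zeta,\zeta\rangle$ is then at most $\|\zeta\|^2+9n^2\|\omega_e\|^2\|\Pi_e\zeta\|^2$. Hence

$$\langle Du_w\zeta,\zeta\rangle\le\langle E\zeta,\zeta\rangle-\|\zeta\|^2\qquad(w\text{ linear}). \tag{3.7}$$

On a marked line of type $i$, only the edges of that line contribute to $E$. Therefore

$$\langle E\tau_i,\tau_i\rangle=4\|\tau_i\|^2\le8\quad\text{on that line}. \tag{3.8}$$

Finally, $\|E\|_{C^3}=O(n^2h^{-5})=O(n^{52})$ and $\|u_w\|_{C^1}=O(n^{11})$.

**Step 3.** *Linear data give nonexpansive mappings.*

Put $\nu(x)=(\cos x_1,\sin x_1,0)$. For a smooth field $p=(p_1,p_2)$ and a smooth function $p_3$, the field $W=D\Phi\,p+p_3\nu$ satisfies

$$\langle DW\zeta,D\Phi\,\zeta\rangle=\langle Dp\,\zeta,\zeta\rangle+p_3\zeta_1^2 . \tag{3.9}$$

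Integrating in the second variable, choose

$$p_2=\int_4^{x_2}E_{22},\qquad p_1=\int_4^{x_2}(2E_{12}-\partial_1p_2),\qquad p_3=E_{11}-\partial_1p_1 .$$

Then $\langle DW\zeta,D\Phi\,\zeta\rangle=\langle E\zeta,\zeta\rangle$ and $\|W\|_{C^1(Q)}=O(n^{52})$. This is where the third dimension is used.

Put $\varepsilon=n^{-105}$ and

$$f_w=\Phi+\varepsilon(D\Phi\,u_w-W),\qquad T_w=\hat f_w .$$

For large $n$, all the $T_w$ belong to $\mathcal M_0$ and lie in the given neighborhood of $T_*$. Since $u_w(o)=0$, we have $\mathcal D(T_w,T_{w'})\le3\varepsilon\|w-w'\|_\infty$. For linear $w$, (3.7) and (3.9) give

$$\|Df_w\zeta\|^2\le\big(1-2\varepsilon+O(\varepsilon^2n^{104})\big)\|\zeta\|^2\le\|\zeta\|^2 .$$

As $Q$ is convex, $T_w$ is nonexpansive, and so $\mathcal RT_w=T_w$. This applies in particular to $T_0$, the mapping associated with $w=0$.

**Step 4.** *Every corrected mapping gives almost linear data.*

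On $Q$, define

$$\xi_w=\varepsilon^{-1}(\mathcal RT_w-T_0),\qquad \varphi_w=(D\Phi)^*\xi_w .$$

Put $\Lambda=\varepsilon^{\beta-1}=n^{0.42}$. The Hölder assumption gives

$$\|\xi_w-\xi_{w'}\|_\infty=O(\Lambda\|w-w'\|_\infty^\beta),\qquad\|\xi_w\|_\infty=O(\Lambda n). \tag{3.10}$$

For linear $w$ we have $\varphi_w=u_w$.

Parametrize the part in $Q$ of a marked line of type $i$ with velocity $\tau_i$, and denote derivatives along it by dots. The parameter interval has length at most $1$, and $\|\ddot\Phi\|\le1$. The nonexpansive mapping $\mathcal RT_w$ equals $\Phi-\varepsilon W+\varepsilon\xi_w$ plus a constant on $Q$. Its derivative along the line exists almost everywhere, and its inner product with $\dot\Phi$ is at most $\|\tau_i\|^2=\|\dot\Phi\|^2$. By (3.8),

$$\langle\dot\xi_w,\dot\Phi\rangle\le\langle\dot W,\dot\Phi\rangle\le8 .$$

Thus the Lipschitz function $\langle\varphi_w,\tau_i\rangle=\langle\xi_w,\dot\Phi\rangle$ has size $O(\Lambda n)$, and its derivative is bounded above by $O(\Lambda n)$. Its total variation on the line is therefore $O(\Lambda n)$.

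For $c\in(\mathbb Z/N\mathbb Z)^2$, let $\bar\varphi_w(c)$ be the mean of $\varphi_w(o+hm)$ over the $k^2$ points $m\in\{0,\dots,kN-1\}^2$ congruent to $c$. Suppose that $c\ne c'$ and $l_i(c)=l_i(c')\in\pi(\Sigma)$. The nodes of these two classes lie on at most $2k$ marked lines of type $i$, and they alternate along each such line. An alternating sum of values of a function is bounded by its variation plus its supremum norm. Hence

$$\langle\bar\varphi_w(c)-\bar\varphi_w(c'),\tau_i\rangle=O(\Lambda n/k)=O(\Lambda n^{-3}). \tag{3.11}$$

For $s\in\Sigma$, put

$$b_1(s)=\langle\bar\varphi_w(\pi s,0),\tau_1\rangle,\quad b_2(s)=\langle\bar\varphi_w(0,\pi s),\tau_2\rangle,\quad b_3(s)=\langle\bar\varphi_w(\pi s,0),\tau_3\rangle .$$

Suppose that $s,s',s+s'\in\Sigma$. Apply (3.11) at $c=(\pi s,\pi s')$ in all three directions. Since $\tau_3=\tau_1+\tau_2$, we obtain

$$b_3(s+s')=b_1(s)+b_2(s')+O(\Lambda n^{-3}).$$

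Combine this with the same relation for the pairs $(s+s',0)$, $(0,s')$ and $(s',0)$. The function $B_w(s)=b_1(s)-b_1(0)$ then satisfies

$$B_w(s+s')=B_w(s)+B_w(s')+O(\Lambda n^{-3}).$$

Define $J(w)=r\sum_iB_w(e_i/r)e_i$. Following the paths of Step 1, we find that $\langle s,J(w)\rangle=B_w(s)+O(\Lambda n^{-2})$ for all $s\in\Sigma$. The mapping $J$ is continuous, and (3.10) yields

$$|\langle s,J(w)-J(w')\rangle|=O\big(\Lambda\|w-w'\|_\infty^\beta+\Lambda n^{-2}\big),\qquad s\in\Sigma. \tag{3.12}$$

For linear data we have $B_{w_v}(s)=\langle s,v\rangle$, so

$$J(w_v)=v\qquad(\|v\|\le n). \tag{3.13}$$

**Step 5.** *Properties (3.12) and (3.13) are incompatible.*

Let $X,Y_1,Y_2$ be independent standard Gaussian vectors in $\mathbb R^n$. For $s\in\Sigma_i$, let $w(s)$ be $\langle s,X+Y_i/n\rangle$ truncated to $[-n,n]$. The centered Gaussian vector $X-n(Y_1+Y_2)$ is uncorrelated with both vectors $X+Y_i/n$, so it is independent of $w$. Hence

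$$\mathbb E\langle J(w),X\rangle=n\,\mathbb E\langle J(w),Y_1\rangle+n\,\mathbb E\langle J(w),Y_2\rangle. \tag{3.14}$$

When $\|X\|\le n$, we have $\|w-w_X\|_\infty\le(\|Y_1\|+\|Y_2\|)/n$. The complementary event has exponentially small probability, and the coordinates of $J$ are always $O(\Lambda n)$. Using (3.12) with $s=e_j$, together with (3.13), we get uniformly in $j$

$$\mathbb E\big|\langle J(w)-X,e_j\rangle\langle X,e_j\rangle\big|=O(\Lambda n^{-\beta/2})=o(1).$$

The left side of (3.14) is therefore $n(1+o(1))$.

Next put $G_j=\langle Y_1,\tilde e_j\rangle$, so that

$$\mathbb E\langle J(w),Y_1\rangle=\sum_j\mathbb E\big[G_j\langle J(w),\tilde e_j\rangle\big].$$

Replacing $Y_1$ by $Y_1-G_j\tilde e_j$ makes $w$ independent of $G_j$. By (3.5), it changes $w$ by at most $|G_j|n^{-3/2}$. By (3.12), each summand is thus $O(\Lambda n^{-3\beta/2})$. The same estimate holds for $Y_2$, expanded in the basis $\{e_j\}$.

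The right side of (3.14) is consequently $O(n^2\Lambda n^{-3\beta/2})=O(n^{0.926})$. This is a contradiction for large $n$. □

**Theorem 3.4** *Let $H$ be infinite-dimensional, let $0$ be an interior point of $C$, and let $\mathcal R$ be a correction. For $\delta>0$, let $\omega$ be the modulus of continuity of $\mathcal R$ on $\{T\in\mathcal M_0:\mathcal D(T,0)\le\delta\}$. Then*

$$\liminf_{t\to0^+}\frac{\omega(t)}{\sqrt t}>0 .$$

*In particular, $\mathcal R$ is not $\beta$-Hölder near the zero mapping on $\mathcal M_0$ for any $\beta>1/2$.*

*Proof* We may assume that $C$ contains the unit ball, that $\delta\le1/8$, and that $\omega(t)\to0$ as $t\to0$. Fix an integer $M$ with $\omega(\delta\sqrt{2/M})\le\delta/10$. Let $n=Mm$ with $m\in\mathbb N$, and take the graph of Lemma 2.3 with $R=8n^2$.

**Step 1.** *Two embeddings of the graph.*

For $t>0$ there are unit vectors $G_t(u)\in H$ with

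$$\langle G_t(u),G_t(v)\rangle=e^{-|u\triangle v|/t}.$$

Indeed, take two planar unit vectors with inner product $e^{-1/t}$, and form their tensor product according to the indicator function of $u$. Put $G=G_n$ and $x_u=\frac12G_R(u)$. By Lemma 2.3,

$$\frac{d(u,v)}n\le\|G(u)-G(v)\|^2\le\frac{2d(u,v)}n\qquad\text{if }d(u,v)\le n. \tag{3.15}$$

Adjacent vertices satisfy $\|x_u-x_{u'}\|\le1/(4n)$. Also, $\|x_u-x_v\|<1/2$ implies $d(u,v)<R$.

**Step 2.** *Averaging toward a root.*

The ball of radius $R$ about any vertex $v$ is a tree. For $u$ in this ball, let $u^{(0)}=u,u^{(1)},\dots$ be the geodesic to $v$, continued constantly after it reaches $v$. Put

$$G^v(u)=\frac1m\sum_{j=0}^{m-1}G(u^{(j)}).$$

Of two adjacent vertices $u,u'$ in the ball, one is the successor of the other, so the difference of these sums telescopes. From (3.15),

$$\|G^v(u)-G(u)\|\le\sqrt{2/M},\qquad\|G^v(u)-G^v(u')\|\le\sqrt{2M}/n .$$

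For each $x\in C$, choose a vertex $v(x)$ for which $x_{v(x)}$ is nearest to $x$. Put $\psi_u(x)=\max\{0,1-4\|x-x_u\|\}$. If $\psi_u(x)>0$, then $d(u,v(x))<R$. We may therefore define

$$T_ux=\delta\psi_u(x)G^{v(x)}(u),\qquad N_ux=\delta\psi_u(x)G(u),$$

with both equal to zero where $\psi_u$ vanishes. These mappings are bounded by $\delta$ and vanish for $\|x\|\le1/4$, so they belong to $\mathcal M_0$. The mapping $N_u$ is nonexpansive. For adjacent $u,u'$,

$$\mathcal D(T_u,N_u)\le\delta\sqrt{2/M},\qquad \mathcal D(T_u,T_{u'})\le s_n:=\delta(\sqrt{2M}+1)/n .$$

**Step 3.** *A random walk estimate.*

Set $f(u)=(\mathcal RT_u)x_u$. Since $\mathcal RN_u=N_u$, we have $\|f(u)-\delta G(u)\|\le\delta/10$. Since $\mathcal RT_u$ is nonexpansive, adjacent vertices satisfy

$$\|f(u)-f(u')\|\le\omega(s_n)+\frac1{4n}.$$

During its first $n$ steps, the stationary walk stays in a tree about $Z_0$. Each step increases its expected distance from $Z_0$ by at least $1/3$. By (3.15), $\mathbb E\|G(Z_n)-G(Z_0)\|^2\ge1/3$. Minkowski's inequality and Lemma 2.2 now give

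$$\frac\delta3\le\delta\Big(\frac1{\sqrt3}-\frac15\Big)\le\big(\mathbb E\|f(Z_n)-f(Z_0)\|^2\big)^{1/2}\le\sqrt n\Big(\omega(s_n)+\frac1{4n}\Big).$$

Here $s_n$ is a fixed multiple of $1/n$, and $n$ runs through all multiples of $M$. The conclusion follows because $\omega$ is nondecreasing. □

## 4 Applications

We first apply these theorems to condition (1.2), and then to the scheme (1.3).

For $0<p\le1$, call a correction *$p$-admissible* if every sequence of nearly nonexpansive self-mappings of $C$ satisfies

$$\sum_n\mathcal D(T_n,T_{n+1})^p<\infty\ \Longrightarrow\ \sum_n\mathcal D(\mathcal RT_n,\mathcal RT_{n+1})<\infty .$$

Thus a correction preserves (1.2) exactly when it is $1$-admissible.

**Theorem 4.1** *Let $0$ be an interior point of $C$, and let $0<p\le1$.*

(a) *A $1$-admissible correction exists if $\dim H=1$. A $2/3$-admissible correction exists if $\dim H<\infty$.*

(b) *If $\dim H\ge3$ and $p\ge0.996$, no correction is $p$-admissible.*

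(c) *If $\dim H=\infty$, a $p$-admissible correction exists if and only if $p\le1/2$.*

*In the negative statements, the violating sequence can be chosen in $\mathcal M_0$ and uniformly convergent to a nonexpansive $T_*\in\mathcal M_0$. It then satisfies (1.1), (1.2), $\operatorname{Fix}(T_*)=\bigcap_n\operatorname{Fix}(T_n)=\{0\}$, and a uniform linear error bound.*

*Proof* The positive statements follow from Theorems 3.1 and 3.2. In the negative cases, Theorems 3.3 and 3.4 give $T_*\in\mathcal M_0\cap\mathcal N$ near which the given correction is not $p$-Hölder on $\mathcal M_0$.

For each $j$, choose $U_j,U_j'\in\mathcal M_0$ within $\frac12\,2^{-j/p}$ of $T_*$ such that

$$\mathcal D(\mathcal RU_j,\mathcal RU_j')>2^jd_j,\qquad\text{where } d_j=\mathcal D(U_j,U_j')^p .$$

Then $0<d_j\le2^{-j}$, so there is an integer $m_j$ with $2^{-j}\le m_jd_j\le2^{1-j}$. Form a sequence from consecutive blocks, the $j$th of which alternates between $U_j$ and $U_j'$ with $m_j$ switches.

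The $p$th powers of its successive deviations have sum at most $\sum_j(2^{1-j}+2^{-j})$. Its defects tend to zero, since $a(T_n)\le2\mathcal D(T_n,T_*)$. After correction, every block contributes at least $1$ to the sum of deviations. □

Although the correction of Theorem 3.1 can destroy (1.2), it has no asymptotic effect on the iterates under the following conditions. The conditions on the parameters are implied by those of [6, Theorem 3.1].

**Theorem 4.2** *Let $F,A,\mu,\tau$ be as in Lemma 2.4. Let $S\in\mathcal N$, let $g:C\to H$ be a $\rho$-contraction, and let $0<\gamma\le\tau$. Suppose that $\{T_n\}$ satisfies (1.1), that $t_n\in[0,2\alpha]$ and $\alpha_n,\lambda_n\in(0,1)$, and that*

$$\sum_n\alpha_n\lambda_n=\infty,\qquad \frac{a_n}{\alpha_n\lambda_n}\to0 .$$

*Let $\mathcal R$ be the correction of Theorem 3.1. Generate $\{x_n\}$ by (1.3), and generate $\{\hat x_n\}$ by the same scheme with $\mathcal RT_n$ in place of $T_n$, from arbitrary starting points in $C$. Then:*

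(a) *$\|x_n-\hat x_n\|\to0$.*

(b) *If $T_n\to T$ pointwise and $\operatorname{Fix}(T)=\bigcap_n\operatorname{Fix}(T_n)$, then $\bigcap_n\operatorname{Fix}(\mathcal RT_n)=\bigcap_n\operatorname{Fix}(T_n)$. The two sequences of mappings thus define the same triple hierarchical problem.*

*Proof* Put $r_n=\|x_n-\hat x_n\|$ and $\gamma_n=(1-\rho)\gamma\alpha_n\lambda_n$. Lemma 2.4 and (3.2) give $\|y_n-\hat y_n\|^2\le r_n^2+2\Delta a_n$. Therefore

$$\begin{aligned}r_{n+1}&\le(\lambda_n\gamma-\gamma_n)r_n+(1-\lambda_n\tau)\sqrt{r_n^2+2\Delta a_n}\\&\le(1-\gamma_n)\sqrt{r_n^2+2\Delta a_n}.\end{aligned}$$

Hence $r_{n+1}^2\le(1-\gamma_n)r_n^2+2\Delta a_n$, and Lemma 2.5 proves (a).

By (3.2), $\mathcal D(\mathcal RT_n,T_n)\to0$, so in (b) we have $\mathcal RT_n\to T$ pointwise. It follows that

$$\bigcap_n\operatorname{Fix}(T_n)\subset\bigcap_n\operatorname{Fix}(\mathcal RT_n)\subset\operatorname{Fix}(T),$$

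which proves (b). □

## 5 Example

Theorem 3.1 retains fixed points, while Theorem 3.2 makes no such claim. The following version of the familiar three-point instability of Kirszbraun extension shows that this difference is unavoidable.

**Example 5.1** Let $\dim H\ge2$, let $C$ be the closed ball of radius $2$ about $0$, and let $e_1,e_2$ be orthonormal. Write $y(x)$ for $\langle x,e_1\rangle$ truncated to $[-1,1]$. For $0<\varepsilon<1$, define

$$N_\varepsilon x=\sqrt{1-\varepsilon^2}\,y(x)e_1+\varepsilon\big(1-|y(x)|\big)e_2 .$$

This mapping is nonexpansive. Let $T_\varepsilon$ agree with $N_\varepsilon$ except that it fixes $e_1$ and $-e_1$. Then $\mathcal D(T_\varepsilon,N_\varepsilon)\le\varepsilon^2$.

Suppose that a correction $\mathcal R$ retains fixed points. Then $\mathcal RT_\varepsilon$ fixes $\pm e_1$, and hence fixes their midpoint $0$. Since $N_\varepsilon0=\varepsilon e_2$, we obtain

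$$\mathcal D(\mathcal RT_\varepsilon,\mathcal RN_\varepsilon)\ge\varepsilon\ge\sqrt{\mathcal D(T_\varepsilon,N_\varepsilon)} .$$

Among corrections on a ball that retain fixed points, the exponent $1/2$ is therefore optimal in every dimension greater than one. This example gives no obstruction for a general correction, which may return $N_\varepsilon$ for both mappings. Theorems 3.3 and 3.4 require no assumption that fixed points are retained.
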